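# LINEARLY REGULAR INTERSECTIONS OF SUBSMOOTH SETS: SHARP BOUNDS ON THE NUMBER OF SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng asked whether subsmoothness at a single point can be tested with Fréchet normals instead of Clarke normals. The answer is known to be negative, and we determine the size of the gap. A closed subset of $\mathbb R^d$, $d\ge2$, passes the Fréchet test at a point if and only if it is a locally linearly regular intersection of $d$ sets that are subsmooth at that point. The number $d$ cannot be lowered, even if linear regularity is not required. For the Euclidean norm and every $n\ge d$, we find, up to a universal factor, the worst loss in the modulus of subsmoothness caused by using $n$ sets. A bounded loss requires exponentially many sets. Every infinite dimensional Asplund space contains a set for which no finite number suffices, although two suffice for subsets of a closed hyperplane.

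**Key words.** *linear regularity, subsmoothness, super-regularity, normal cone, covering of the sphere*

**AMS subject classifications.** *49J52, 90C31, 46B20, 52C17*

## 1. Introduction.

A collection $\{A_1,\dots,A_n\}$ of closed sets in a Banach space is locally linearly regular at a point $a$ of $A:=\bigcap_{i=1}^nA_i$ if, for some $\tau>0$,

$$d(x,A)\le\tau\sum_{i=1}^n d(x,A_i)\quad\text{for all } x \text{ near } a. \tag{1.1}$$

The infimum of these $\tau$ is written $\eta(A_1,\dots,A_n;a)$. Dual descriptions of this error bound for convex sets go back to Jameson [8] and to Bauschke, Borwein and Li [3]. Zheng and Ng [17] obtained one, in Asplund spaces, for sets that are subsmooth at $a$ in the sense of Aussel, Daniilidis and Thibault [1].

A closed set $A$ is *subsmooth* at $a$ if for every $\varepsilon>0$ there is $r>0$ such that

$$\langle u^*,x-u\rangle\le\varepsilon\|u^*\|\,\|x-u\|\quad\text{for all } x,u\in A\cap B(a,r) \tag{1.2}$$

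and all Clarke normals $u^*$ to $A$ at $u$. We say *Fréchet subsmooth* or *limiting subsmooth* when Fréchet or limiting normals are used instead.

Zheng and Ng showed that Fréchet subsmoothness throughout a relatively open subset of $A$ implies subsmoothness there [17, Proposition 2.3]. They asked whether the same holds at a single point. The issue reappears in their main results. To conclude that a linearly regular intersection is subsmooth, and to obtain the full list of formulas for $\eta$, they assume in addition that each $A_i$ is Clarke regular at all points of $A$ near $a$ [17, Proposition 4.2 and Theorem 4.3].

In $\mathbb R^d$, Fréchet subsmoothness is the super-regularity of Lewis, Luke and Malick [9]. It is now known to be strictly weaker than subsmoothness; see Thibault [14] and the discussion in [10]. Related comparisons appear in [6, 12]. We therefore ask whether a Fréchet subsmooth set is at least a linearly regular intersection of subsmooth sets, and how many are needed. The known separation says only that one is not always enough. With all subsmoothness properties understood at the single point $a$, we prove the following.

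(R1) Let $A\subset\mathbb R^d$ be Fréchet subsmooth, with a nonzero tangent cone spanning a subspace of codimension $k$. Then $A$ is a locally linearly regular intersection of $k+1$ subsmooth sets. For every nonzero closed convex tangent cone, $k+1$ is optimal, even among intersections that are not linearly regular. The worst case is $d$ sets.

(R2) For the Euclidean norm and $n\ge d\ge2$, the unavoidable loss in the modulus of subsmoothness is given, within a factor $24$, by a covering constant of the sphere. The loss is of order $d$ for $n=d$, and it stays bounded only if $n$ grows exponentially with $d$.

(R3) Every infinite dimensional Asplund space contains a Fréchet subsmooth set that is not a finite intersection of limiting subsmooth sets. In $\ell_2$ there is also a limiting subsmooth set that is not a finite intersection of subsmooth sets. However, in any Asplund space, a Fréchet subsmooth subset of a closed hyperplane is a locally linearly regular intersection of two subsmooth sets.

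By (R3), the equivalence of Fréchet and limiting subsmoothness stated in [17, Proposition 2.4] holds only in finite dimensions. We also deduce that a necessary condition for linear regularity, proved in finite dimensions by Wei, Théra and Yao [16, Theorem 3.3], fails in every infinite dimensional Asplund space, even for two subsmooth sets.

Section 2 introduces three moduli of subsmoothness. Section 3 gives the decomposition theorem behind the upper bounds, and Section 4 gives the obstruction behind the lower bounds. The main results are assembled in Section 5.

## 2. Moduli of subsmoothness.

Throughout, $X$ is a real Asplund space, $B(a,r)$ is an open ball, $B_{X^*}$ is the closed dual unit ball, and $\mathbb R^d$ carries the Euclidean norm. Let $A\subset X$ be closed and $u\in A$.

The contingent cone $T(A,u)$ consists of the limits of $(x_j-u)/\lambda_j$ with $x_j\in A$ and $\lambda_j\downarrow0$. The Fréchet normal cone is

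$$\hat N(A,u):=\{u^*\in X^*:\ \langle u^*,x-u\rangle\le o(\|x-u\|)\text{ as } x\to u \text{ in } A\}.$$

Its elements are nonpositive on $T(A,u)$. The limiting cone $N(A,u)$ consists of the weak\* limits of sequences $u_j^*\in\hat N(A,u_j)$ with $u_j\to u$ in $A$. The Clarke cone $N_c(A,u)$ is convex and weak\* closed, and $\hat N\subset N\subset N_c$ (see [4, 11]).

Fix a reference point $a\in A$. Let $\omega_A^f(r)$, $\omega_A^l(r)$ and $\omega_A^c(r)$ be the least $\varepsilon\ge0$ for which (1.2) holds with Fréchet, limiting and Clarke normals, respectively. These functions are nondecreasing, and

$$0\le\omega^f_A\le\omega^l_A\le\omega^c_A\le1 .$$

Each kind of subsmoothness at $a$ means that the corresponding modulus tends to $0$ as $r\downarrow0$. These properties are unchanged by equivalent renorming.

A *gauge* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. If $A$ is Fréchet subsmooth at $a$, then $\omega_A^f$ is majorized by the gauge $r\mapsto\inf_{s>0}(\omega_A^f(s)+r/s)$.

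For $A=\bigcap_{i=1}^nA_i$ and $\tau,\delta>0$, consider the following inclusions, each required for all $u\in A\cap B(a,\delta)$:

$$\hat N(A,u)\cap B_{X^*}\subset\tau\sum_{i=1}^n\big(N(A_i,u)\cap B_{X^*}\big),\tag{2.1}$$

$$N(A,u)\cap B_{X^*}\subset\tau\sum_{i=1}^n\big(N(A_i,u)\cap B_{X^*}\big),\tag{2.2}$$

$$N_c(A,u)\cap B_{X^*}\subset\tau\sum_{i=1}^n\big(N_c(A_i,u)\cap B_{X^*}\big).\tag{2.3}$$

We use two results of Zheng and Ng.

(Z1) [17, Theorem 3.1 and Corollary 3.1]. Let $A$ be closed and nonempty, $x\notin A$ and $\gamma\in(0,1)$. There are $u\in A$ and $u^*\in\hat N(A,u)$ with $\|u^*\|=1$ and
$$\gamma\|x-u\|<\min\{d(x,A),\langle u^*,x-u\rangle\}.$$
Consequently, the points with a nonzero Fréchet normal are dense in $\operatorname{bd}A$.

(Z2) [17, Theorem 4.1]. Local linear regularity at $a$ implies (2.1) for some $\tau,\delta>0$.

The next observation is implicit in the proof of [17, Proposition 4.2].

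**PROPOSITION 2.1.** *Let $A_1,\dots,A_n$ be subsmooth at $a\in A=\bigcap_iA_i$. If the collection is locally linearly regular at $a$, then $A$ is Fréchet subsmooth at $a$. If (2.2) holds, then $A$ is limiting subsmooth at $a$. If (2.3) holds, then $A$ is subsmooth at $a$.*

*Proof.* Since $A\subset A_i$, each of (2.1)–(2.3) bounds the corresponding modulus of $A$ by $\tau\sum_i\omega^c_{A_i}(r)$ for $r\le\delta$. For the first assertion, use (Z2). □

## 3. Decomposition theorem in Asplund spaces.

We distribute the Fréchet normals of $A$ among pointed cones and build one set from each cone. Suprema of perturbed affine functions are a standard device for such representations; compare [1, 5, 13, 15]. The perturbation used here has a small Lipschitz constant near $a$, uniformly in the point where the affine function is based. This is what preserves the modulus.

**THEOREM 3.1.** *Let $A\subset X$ be closed, let $a\in A$, and let $\omega$ be a gauge with $\omega^f_A(r)\le\omega(r)$ for all small $r$. Given unit vectors $v_1,\dots,v_n\in X$ and $\theta\in(0,1]$, put*
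$$K_i:=\{x^*\in X^*:\langle x^*,v_i\rangle\ge\theta\|x^*\|\}.$$
*Suppose that, for some $\tau,\delta>0$,*

$$\hat N(A,u)\cap B_{X^*}\subset\tau\sum_{i=1}^n\big(\hat N(A,u)\cap K_i\cap B_{X^*}\big)\quad\forall u\in A\cap B(a,\delta).\tag{3.1}$$

*Then there are closed sets $A_1,\dots,A_n$ with intersection $A$ such that $\eta(A_1,\dots,A_n;a)\le\tau$ and*

$$\omega^c_{A_i}(r)\le\frac{8\,\omega(r)}{\theta-4\,\omega(r)}\quad\text{for all } i\text{ and all small } r.\tag{3.2}$$

*In particular, each $A_i$ is subsmooth at $a$.*

*Proof.* Assume $a=0$. Decrease $\delta$ so that $\omega_A^f\le\omega$ on $(0,\delta]$ and $4\omega(\delta)<\theta$. Put $\Phi(x):=\omega(\|x\|)x$. We claim that

$$\tfrac12\omega(\|x\|)\|x-u\|\le\|\Phi(x)-\Phi(u)\|\le2\omega(\|x\|)\|x-u\|\quad\text{if }\|u\|\le\|x\|.\tag{3.3}$$

We may suppose $x\ne0$. Write
$$\Phi(x)-\Phi(u)=\omega(\|x\|)(x-u)+b,\qquad b:=\big(\omega(\|x\|)-\omega(\|u\|)\big)u.$$
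The lower bound follows from $\|b\|\le\|\Phi(x)\|-\|\Phi(u)\|\le\|\Phi(x)-\Phi(u)\|$. Concavity gives $\omega(\|u\|)\ge\omega(\|x\|)\|u\|/\|x\|$. Hence $\|b\|\le\omega(\|x\|)(\|x\|-\|u\|)$, which yields the upper bound.

Let $\Gamma_i$ be the set of pairs $(u,u^*)$ with $u\in A\cap B(0,\delta)$, $u^*\in\hat N(A,u)\cap K_i$ and $\|u^*\|=1$. For $x\in B(0,\delta)$ define

$$f_i(x):=\sup_{(u,u^*)\in\Gamma_i}\big[\langle u^*,x-u\rangle-2\|\Phi(x)-\Phi(u)\|\big],$$

with $\sup\emptyset=-\infty$, and let $S_i:=\{x\in B(0,\delta):f_i(x)\le0\}$. For $x\in A\cap B(0,\delta)$ and $(u,u^*)\in\Gamma_i$, the continuity of $\omega$ and (3.3) give

$$\langle u^*,x-u\rangle\le\omega(\max\{\|x\|,\|u\|\})\|x-u\|\le2\|\Phi(x)-\Phi(u)\|.$$

Thus $A\cap B(0,\delta)\subset S_i$. Choose $\delta_0\in(0,\delta/4]$ with $4n\tau\,\omega(3\delta_0)<1/2$, and define the closed sets

$$A_i:=A\cup\{x\in S_i:\|x\|\le\delta_0\}.$$

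They agree with $S_i$ on $B(0,\delta_0)$.

We first prove (3.2) for $r\le\delta_0$. It is trivial if $\Gamma_i=\emptyset$, so assume otherwise. By (3.3), each function in the supremum is, on $B(0,r)$, an affine function plus a $4\omega(r)$-Lipschitz function. The same holds with $\delta$ in place of $r$. As $f_i(0)\le0$, the function $f_i$ is finite and Lipschitz. Taking suprema gives

$$f_i(y+t(x-y))\le(1-t)f_i(y)+tf_i(x)+8\omega(r)t\|x-y\|,$$
$$f_i(y-tv_i)\le f_i(y)-t(\theta-4\omega(r)),$$

for $t\in[0,1]$, whenever the points involved lie in $B(0,r)$.

Let $w,x\in B(0,r)$. These inequalities bound the Clarke directional derivatives of $f_i$ at $w$ in the directions $x-w$ and $-v_i$. Hence every element $\xi$ of the Clarke subdifferential $\partial_cf_i(w)$ satisfies

$$\langle\xi,x-w\rangle\le f_i(x)-f_i(w)+8\omega(r)\|x-w\|,\qquad\|\xi\|\ge\theta-4\omega(r)>0.\tag{3.4}$$

Now let $w,x\in A_i\cap B(0,r)$. If $f_i(w)<0$, then $N_c(A_i,w)=\{0\}$. If $f_i(w)=0$, then $0\notin\partial_cf_i(w)$ implies $N_c(A_i,w)\subset\mathbb R_+\partial_cf_i(w)$, by [4, Corollary 1 of Theorem 2.4.7]. Since $f_i(x)\le0$, (3.2) follows from (3.4).

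It remains to prove the error bound. Let $x\notin A$ with $\|x\|\le\delta_0$, and put $\kappa:=4\omega(3\|x\|)$. For $\gamma\in(1/2,1)$ take $u,u^*$ from (Z1). Then $\|u\|<3\|x\|<\delta$, so (3.1) gives $u^*=\tau\sum_iu_i^*$ with $u_i^*\in\hat N(A,u)\cap K_i\cap B_{X^*}$.

If $y\in A_i$ and $\|y-x\|\le\|x\|$, then $y\in S_i$. The definition of $f_i$ and (3.3) give $\langle u_i^*,y-u\rangle\le\kappa\|y-u\|$, and so
$$\langle u_i^*,x-u\rangle\le(1+\kappa)\|x-y\|+\kappa\|x-u\|.$$
Because $0\in A_i$, such points $y$ suffice to compute $d(x,A_i)$. Summing over $i$, we obtain
$$(\gamma-n\tau\kappa)\|x-u\|\le\tau(1+\kappa)\sum_{i=1}^nd(x,A_i).$$
Here $n\tau\kappa<1/2$ and $\|x-u\|\ge d(x,A)$. Letting $\gamma\to1$ yields

$$d(x,A)\le\frac{\tau(1+\kappa)}{1-n\tau\kappa}\sum_{i=1}^nd(x,A_i).$$

Therefore $\bigcap_iA_i=A$. Since $\kappa\to0$ as $x\to0$, also $\eta(A_1,\dots,A_n;0)\le\tau$. □

**COROLLARY 3.1.** *Let $A$ be a closed subset of a closed hyperplane of $X$. Then $A$ is Fréchet subsmooth at $a\in A$ if and only if $A=A_1\cap A_2$, where $A_1,A_2\subset X$ are subsmooth at $a$ and $\{A_1,A_2\}$ is locally linearly regular at $a$.*

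*Proof.* Proposition 2.1 gives the "if" part. For the converse, take a unit functional $z^*$ that is constant on $A$, and a unit vector $v$ with $\langle z^*,v\rangle\ge1/2$. Every $u^*\in\hat N(A,u)\cap B_{X^*}$ is the sum of the Fréchet normals $u^*+3z^*$ and $-3z^*$. Hence (3.1) holds with $v_1=v$, $v_2=-v$, $\theta=1/8$ and $\tau=4$. □

**COROLLARY 3.2.** *Let $X=\mathbb R^d$, and let $A,a,\omega,v_i,\theta$ be as in Theorem 3.1. In place of (3.1), suppose that $\max_i\langle p,v_i\rangle>\theta$ for every unit vector $p$ that is nonpositive on $T(A,a)$. Then the conclusion of Theorem 3.1 holds with $\tau=1$.*

*Proof.* Let $p$ be a limit of unit Fréchet normals at points tending to $a$. Passing to the limit in (1.2) gives $\langle p,x-a\rangle\le\omega_A^f(r)\|x-a\|$ for all $r>0$ and $x\in A\cap B(a,r)$. Thus $p$ is nonpositive on $T(A,a)$. By compactness of the sphere, every Fréchet normal at a point sufficiently close to $a$ lies in some $K_i$. So (3.1) holds with $\tau=1$. □

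## 4. Pinched sets.

Let $h(n,k)$ be the largest $\theta>0$ for which there are unit vectors $w_1,\dots,w_n\in\mathbb R^k$ with

$$\max_i\langle p,w_i\rangle\ge\theta\|p\|\quad\forall p\in\mathbb R^k.\tag{4.1}$$

Put $h(n,k):=0$ if no such $\theta$ exists. Condition (4.1) says that the convex hull of the $w_i$ contains the ball of radius $\theta$ about $0$. We use the following classical facts:

$$h(n,k)>0\iff n\ge k+1,\qquad h(k+1,k)=\frac1k,\tag{4.2}$$

$$n\ge e^{k\,h(n,k)^2/2},\qquad h(n,k)\ge\frac12\ \text{ if } n\ge3^k.\tag{4.3}$$

The extremal configuration in (4.2) is the regular simplex. The first part of (4.3) holds because a cap $\{p:\langle p,w\rangle\ge\theta\}$ has normalized measure at most $e^{-k\theta^2/2}$ [2, Lemma 2.2]. The second comes from a maximal $1$-separated subset of the sphere.

In this section $V$ is a Hilbert space, $Z\neq\{0\}$ is an Asplund space, and $X=V\times Z$ has the norm $(\|y\|^2+\|z\|^2)^{1/2}$. The reference point is $a=0$.

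We call a closed set $A$ *pinched at $u_0=(y_0,0)$ with slope $g\in V\setminus\{0\}$* if it agrees near $u_0$ with $\{(y,z):\|z\|\le\rho(y)\}$, where $\rho$ is defined near $y_0$ and has these properties:

- $\rho$ is nonnegative, $1$-Lipschitz, and continuously differentiable where it is positive;
- $\rho(y_0)=0$, and $\nabla\rho(y_j)\to g$ for some sequence $y_j\to y_0$ with $\rho(y_j)>0$.

A functional $z^*$ *norms* $z$ if $\|z^*\|=1$ and $\langle z^*,z\rangle=\|z\|$. We call $p\in Z^*$ *accessible* if there are nonempty open cones $O_j\subset Z\setminus\{0\}$ such that every sequence $z_j\in O_j$ has norming functionals $z_j^*$ converging weak\* to $p$. In $\mathbb R^k$, every unit vector is accessible.

**PROPOSITION 4.1.** *Let $A\ni0$ be pinched at $u_0\in B(0,r)$ with slope $g$. Let $A_1,\dots,A_n$ be closed sets whose intersection agrees with $A$ on $B(0,r)$, and assume that $\omega^f_{A_i}(r)\le1/10$ for all $i$.*

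(i) *If $Z=\mathbb R^k$, then*
$$\max_i\omega^c_{A_i}(r)\ge\frac{\|g\|}{\sqrt{\|g\|^2+h(n,k)^2}}.$$

(ii) *If $0\in Z^*$ is accessible, then $\max_i\omega^l_{A_i}(r)=1$.*

*Proof.* Let $W\subset B(0,r)$ be an open ball about $u_0$ on which $A$ has the form above. Put
$$\Sigma:=\{(y,z)\in W:\|z\|=\rho(y)>0\}.$$
We first show that every nonempty relatively open subset of $\Sigma$ contains a point near which $A$ agrees with one of the $A_i$.

Each point of $\Sigma$ belongs to $\operatorname{bd}A$, and hence to some $\operatorname{bd}A_i$. These are finitely many closed sets. So the given subset contains a nonempty relatively open set $G$ that lies in $\operatorname{bd}A_i$ for a single $i$.

Let $w=(y,z)\in G$ and $\nu:=(0,z/\|z\|)$. By (Z1), there are $w_j\to w$ in $A_i$ and unit normals $w_j^*\in\hat N(A_i,w_j)$. They satisfy

$$\langle w_j^*,x-w\rangle\le\tfrac1{10}\|x-w\|+o(1)\quad\text{uniformly for } x\in A_i\cap W.\tag{4.4}$$

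Since $\rho$ is $1$-Lipschitz, $B(w-\mu\nu,\mu/2)\subset A\cap W$ for small $\mu>0$. Fix such a $\mu$. Taking the supremum over this ball in (4.4) gives
$$-\mu\langle w_j^*,\nu\rangle+\frac\mu2\le\frac{3\mu}{20}+o(1),$$
so $\liminf_j\langle w_j^*,\nu\rangle\ge7/20$. By (4.4) again, no point $w+\lambda\nu\in W$ with $\lambda>0$ belongs to $A_i$.

Every point $(y,z)\notin A$ close enough to a fixed point of $G$ has this form, with $w=(y,\rho(y)z/\|z\|)\in G$. Thus $A_i$ and $A$ agree near each point of $G$, as required.

Next we show that

$$(-g,p)\in\bigcup_{i=1}^nN(A_i,u_0)\quad\text{for every accessible } p.\tag{4.5}$$

If $(y,z)\in\Sigma$ and $z^*$ norms $z$, then $(-\nabla\rho(y),z^*)\in\hat N(A,(y,z))$. Indeed, $\langle z^*,z'-z\rangle\le\rho(y')-\rho(y)$ for all $(y',z')\in A\cap W$.

Let $O_j$ be the cones associated with $p$. The sets
$$\{(y,z)\in\Sigma:\ z\in O_j,\ \|y-y_0\|<1/j,\ \|\nabla\rho(y)-g\|<1/j\}$$
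are nonempty and relatively open. In the $j$th set choose a point $(y_j,z_j)$ near which $A$ agrees with some $A_{i_j}$. Choose norming functionals $z_j^*$ converging weak\* to $p$. Then $(y_j,z_j)\to u_0$, and $(-\nabla\rho(y_j),z_j^*)$ is a Fréchet normal to $A_{i_j}$ at $(y_j,z_j)$. A subsequence on which $i_j$ is constant gives (4.5).

For small $\lambda>0$, the point $x=u_0-\lambda(g,0)$ belongs to every $A_i\cap B(0,r)$. Test (1.2) with this $x$ and $u=u_0$. If $(-g,p)$ is a limiting or Clarke normal to $A_i$ at $u_0$, the corresponding modulus at $r$ is at least

$$\frac{\|g\|}{\sqrt{\|g\|^2+\|p\|^2}}.\tag{4.6}$$

Together with (4.5), this proves (ii).

For (i), the closed convex sets $C_i:=\{p\in\mathbb R^k:(-g,p)\in N_c(A_i,u_0)\}$ cover the unit sphere by (4.5). Let $\theta$ be the least norm of a point of $\bigcup_iC_i$. If $\theta>0$, separation gives unit vectors $w_i$ with $\langle p,w_i\rangle\ge\theta$ on $C_i$, so (4.1) holds. In either case $\theta\le h(n,k)$, and (4.6) proves (i). □

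The next lemma allows pinches to accumulate at a point of Fréchet subsmoothness.

**LEMMA 4.1.** *Let $T\subset V$ be a closed convex cone. Let $\rho:V\to[0,\infty)$ vanish at $0$ and be $\ell(r)$-Lipschitz on $B(0,r)$ for each $r>0$, where $\ell(r)\to0$ as $r\downarrow0$. Then*
$$P(T,\rho):=\{(y,z)\in T\times Z:\|z\|\le\rho(y)\}$$
*is closed, has contingent cone $T\times\{0\}$ at $0$, and satisfies $\omega^f_{P(T,\rho)}(r)\le2\ell(r)$.*

*Proof.* Write $P=P(T,\rho)$. It is clearly closed. The contingent cone is as stated because $T\times\{0\}\subset P$ and $\rho(y)=o(\|y\|)$.

Let $u=(y,z)$ and $x=(y',z')$ belong to $P\cap B(0,r)$, and put $(y_\lambda,z_\lambda):=u+\lambda(x-u)$ for $\lambda\in(0,1)$. Then $y_\lambda\in T$ and

$$\|z_\lambda\|\le(1-\lambda)\rho(y)+\lambda\rho(y')\le\rho(y_\lambda)+2\lambda\ell(r)\|x-u\|.\tag{4.7}$$

Shortening $z_\lambda$ gives a point of $P$ within $2\lambda\ell(r)\|x-u\|$ of $(y_\lambda,z_\lambda)$. Hence, for $u^*\in\hat N(P,u)$,
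$$\lambda\langle u^*,x-u\rangle\le2\lambda\ell(r)\|u^*\|\,\|x-u\|+o(\lambda).$$
Divide by $\lambda$ and let $\lambda\downarrow0$. □

Suppose now that $e$ is a unit vector in the interior of $T$. Our basic example is

$$P_T:=P(T,\rho),\qquad\rho(y):=|s^3\sin(1/s)|\ \text{ with } s=\langle e,y\rangle,\tag{4.8}$$

where $\rho(y)=0$ if $s=0$. We can take $\ell(r)=r+3r^2$, so $\omega^f_{P_T}(r)\le2r+6r^2$. Put $t_m:=1/(m\pi)$. The right derivative of $|s^3\sin(1/s)|$ at $t_m$ is $t_m$. Thus, for all large $m$, the set $P_T$ is pinched at $(t_me,0)$ with slope $t_me$.

## 5. Main results.

Let $A\subset\mathbb R^d$ be Fréchet subsmooth at $a$. Then $A$ is Clarke regular at $a$ [9], so $T(A,a)$ is a closed convex cone. If this cone is $\{0\}$, then $a$ is isolated in $A$, and $A$ is subsmooth at $a$. The following theorem treats all other cones.

**THEOREM 5.1.** *Let $T\ne\{0\}$ be a closed convex cone in $\mathbb R^d$ whose linear span has codimension $k$.*

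(i) *If $A\subset\mathbb R^d$ is closed, Fréchet subsmooth at $a$, and $T(A,a)=T$, then $A$ is the intersection of $k+1$ closed sets that are subsmooth at $a$ and satisfy $\eta(A_1,\dots,A_{k+1};a)\le1$.*

(ii) *If $k\ge1$, there is such a set $A$ that does not agree near $a$ with any intersection of $k$ or fewer closed sets that are subsmooth at $a$.*

*Proof.* Put $V:=\operatorname{span}T$ and $Z:=V^\perp$. Choose a unit vector $e$ in the interior of $T$ relative to $V$.

(i) If $k\ge1$, let $w_1,\dots,w_{k+1}$ be the vertices of a regular simplex in $Z$ centered at $0$. If $k=0$, let $w_1=0$. Put $v_i:=(w_i-e)/\|w_i-e\|$.

Let $p=p_V+p_Z$ be a unit vector that is nonpositive on $T$. Then $\langle p,-e\rangle\ge0$, with equality only if $p_V=0$. Also $\max_i\langle p,w_i\rangle\ge0$, with equality only if $p_Z=0$. Therefore $\max_i\langle p,v_i\rangle>0$. By compactness, Corollary 3.2 applies for some $\theta>0$.

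(ii) Take $A=P_T$ and $a=0$. By Lemma 4.1, $A$ is Fréchet subsmooth at $0$ and has the required tangent cone. Suppose that $A$ agrees near $0$ with an intersection of $n\le k$ sets $A_i$ that are subsmooth at $0$. For every small $r$, Proposition 4.1(i) applies to a pinch in $B(0,r)$. Since $h(n,k)=0$, it gives $\max_i\omega^c_{A_i}(r)=1$, a contradiction. □

Thus the question of Zheng and Ng has an affirmative answer for all sets with a prescribed tangent cone exactly when that cone is $\{0\}$ or has interior points. Proposition 2.1 and Theorem 5.1 also give the following characterization, since $k\le d-1$ and sets may be repeated.

**COROLLARY 5.1.** *Let $d\ge2$, let $A\subset\mathbb R^d$ be closed, and let $a\in A$. The following statements are equivalent.*

(i) *$A$ is Fréchet subsmooth at $a$.*

(ii) *$A$ is the intersection of a finite collection of sets, each subsmooth at $a$, that is locally linearly regular at $a$.*

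(iii) *Statement* (ii) *holds with $d$ sets and with $\eta\le1$.*

*The number $d$ in* (iii) *cannot be replaced by $d-1$.*

**Example.** The lower bound does not depend on infinite oscillation. For $d\ge3$, consider
$$A:=\{(s,t,z)\in\mathbb R^2\times\mathbb R^{d-2}:\ \|z\|^2\le s^2t^2\}.$$
Lemma 4.1 applies with $T=\mathbb R^2$ and $\rho(s,t)=|st|$. For small $s>0$, the set is pinched at $(s,0,0)$ with slope $(0,s)$. By Proposition 4.1(i) and Theorem 5.1(i), the least number of sets subsmooth at $0$ whose intersection is $A$ equals $d-1$.

We next measure what is gained by using more sets. Let $\Lambda(n,d)$ be the infimum of the numbers $\Lambda>0$ with the following property, where $\inf\emptyset=+\infty$:

> Whenever $A\subset\mathbb R^d$ is closed, $a\in A$, and $\omega$ is a gauge with $\omega^f_A(r)\le\omega(r)$ for small $r$, there are closed sets $A_1,\dots,A_n$ with intersection $A$ that are locally linearly regular at $a$ and satisfy $\omega^c_{A_i}(r)\le\Lambda\omega(r)$ for small $r$.

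**THEOREM 5.2.** *Let $d\ge2$. If $n<d$, then $\Lambda(n,d)=+\infty$. If $n\ge d$, then*

$$\frac1{2\,h(n,d-1)}\le\Lambda(n,d)\le\frac{12}{h(n,d-1)}.\tag{5.1}$$

*The lower bounds remain valid if linear regularity is not required. In particular:*

(i) *$(d-1)/2\le\Lambda(d,d)\le12(d-1)$;*

(ii) *if $\Lambda(n,d)\le\Lambda$, then $n\ge\exp\big((d-1)/(8\Lambda^2)\big)$;*

(iii) *if $n\ge3^{d-1}$, then $\Lambda(n,d)\le24$.*

*Proof.* Write $h:=h(n,d-1)$. For the upper bound, let $n\ge d$. If $T(A,a)=\{0\}$, take every $A_i$ equal to $A$. Otherwise, choose a unit vector $e\in T(A,a)$ and unit vectors $w_1,\dots,w_n\in e^\perp$ satisfying (4.1) in $e^\perp$ with $\theta=h$. Put
$$v_i:=\frac{w_i-he}{\sqrt{1+h^2}}.$$
A unit vector that is nonpositive on $T(A,a)$ has the form $p=p'-se$, with $p'\perp e$ and $s\ge0$. Hence
$$\max_i\langle p,v_i\rangle\ge\frac{h(\|p'\|+s)}{\sqrt{1+h^2}}\ge\frac h{\sqrt2}>\frac{7h}{10}.$$
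Apply Corollary 3.2 with $\theta=7h/10$. Since $80/7<12$, (3.2) gives the upper bound.

For the lower bounds, take (4.8) with $T=V=\mathbb R$ and $Z=\mathbb R^{d-1}$. For any $c>2$, the gauge $\omega(r)=cr$ majorizes $\omega^f_{P_T}$ near $0$. Suppose that $P_T=\bigcap_{i=1}^nA_i$ and $\omega^c_{A_i}(r)\le\Lambda cr$ for small $r$. Apply Proposition 4.1(i) at the $m$th pinch and let $r\downarrow t_m$. For all large $m$,
$$\Lambda c\,t_m\ge\frac{t_m}{\sqrt{t_m^2+h^2}}.$$
Letting $m\to\infty$ shows that $h>0$ and $\Lambda c\ge1/h$. Now let $c\downarrow2$. The remaining assertions follow from (4.2) and (4.3). □

We turn to infinite dimensions, where finite intersections bridge neither of the two gaps between the three kinds of subsmoothness.

**THEOREM 5.3.**

(i) *Every infinite dimensional Asplund space contains a closed set that is Fréchet subsmooth at $0$ but does not agree near $0$ with any finite intersection of closed sets that are limiting subsmooth at $0$.*

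(ii) *The space $\ell_2$ contains a closed set that is limiting subsmooth at $0$ but does not agree near $0$ with any finite intersection of closed sets that are subsmooth at $0$.*

*Proof.* (i) Up to isomorphism, the space is $\mathbb R\times Z$ with $Z$ an infinite dimensional Asplund space. By the Josefson–Nissenzweig theorem [7, Chapter XII], there is a weak\* null sequence of unit functionals $p_j\in Z^*$. Define an equivalent norm on $Z$ by
$$|||z|||:=\max\Big\{\tfrac14\|z\|,\ \sup_j|\langle p_j,z\rangle|\Big\}.$$
We claim that $0$ is accessible for this norm. Consider the open cones
$$O_J:=\Big\{z:\ \sup_{j>J}|\langle p_j,z\rangle|>\max\big\{\tfrac14\|z\|,\ \max_{j\le J}|\langle p_j,z\rangle|\big\}\Big\}.$$

Suppose that $O_J$ is empty. Then every $p_j$ has norm at most $1/4$ on $\bigcap_{l\le J}\ker p_l$, in the original norm. By the Hahn–Banach theorem, there are $q_j\in\operatorname{span}\{p_1,\dots,p_J\}$ with $\|p_j-q_j\|\le1/4$. A subsequence of $(q_j)$ converges in norm to some $q$ with $\|q\|\ge3/4$. Weak\* lower semicontinuity of the dual norm gives $\|q\|\le1/4$, a contradiction.

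For $z\in O_J$, the supremum is attained at some $j>J$, because $\langle p_j,z\rangle\to0$. One of $\pm p_j$ then norms $z$ for $|||\cdot|||$. This proves the claim.

Now form $P_T$ with $T=V=\mathbb R$ and the new norm on $Z$. It is Fréchet subsmooth at $0$. If it agreed near $0$ with a finite intersection of limiting subsmooth sets $A_i$, Proposition 4.1(ii) would give $\max_i\omega^l_{A_i}(r)=1$ for all small $r$, which is impossible.

(ii) We work in $\mathbb R\times\ell_2$. Let $Q_m$ be the projection of $\ell_2$ onto the first $m$ coordinates, and put
$$\rho_m(t):=|t|\min\{|t|,\,4|t-2^{-m}|\},$$
$$A:=\{(t,z):\ \|z\|\le t^2\ \text{ and }\ \|Q_mz\|\le\rho_m(t)\ \ \forall m\ge1\}.$$
Outside $I_m:=(\tfrac452^{-m},\tfrac432^{-m})$ we have $\rho_m(t)=t^2$, so the $m$th constraint is redundant there. The intervals $I_m$ have disjoint closures.

Near $(2^{-m},0)$, the set $A$ is given by $\|Q_mz\|\le4t|t-2^{-m}|$ alone. For large $m$ it is therefore pinched there, with $V=\mathbb R\times\ker Q_m$ and $Z=\mathbb R^m$. Given $n$, we have $h(n,m)=0$ for $m\ge n$. Proposition 4.1(i) thus excludes a local representation by $n$ subsmooth sets.

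It remains to show that $\omega_A^l(r)\le20r$. Let $x,u\in A\cap B(0,r)$, and first suppose that $u=(t,z)$ with $t\neq0$. Choose $m$ so that some neighborhood of $t$ meets no $I_l$ with $l\ne m$. Put $\sigma:=10r\|x-u\|$ and $(t_\lambda,z_\lambda):=u+\lambda(x-u)$. The functions $t^2$ and $\rho_m$ are $5r$-Lipschitz on $[-r,r]$. As in (4.7),
$$\|z_\lambda\|\le t_\lambda^2+\lambda\sigma,\qquad\|Q_mz_\lambda\|\le\rho_m(t_\lambda)+\lambda\sigma .$$
Shorten the component $Q_mz_\lambda$ by at most $\lambda\sigma$ to satisfy the $m$th constraint. This does not increase the norm. Then multiply the resulting vector by $1-\lambda\sigma/t_\lambda^2$. For small $\lambda$ this gives a point of $A$ with first coordinate $t_\lambda$. Letting $\lambda\downarrow0$ along a suitable sequence, we get

$$\zeta:=x-u-\big(0,\ q+\sigma z/t^2\big)\in T(A,u),\qquad q\in Q_m(\ell_2),\quad\|q\|\le\sigma.\tag{5.2}$$

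In particular, $\|\zeta-(x-u)\|\le2\sigma$.

Let $u^*$ be a weak limit of Fréchet normals $u_j^*$ at points $u_j\to u$. Apply (5.2) at $u_j$, with the same $x$ and $m$, to get vectors $\zeta_j$ with $\langle u_j^*,\zeta_j\rangle\le0$. Since $Q_m$ has finite rank, a subsequence of $(\zeta_j)$ converges in norm. Its limit is within $2\sigma$ of $x-u$, and $u^*$ is nonpositive at this limit. Hence

$$\langle u^*,x-u\rangle\le20r\|u^*\|\,\|x-u\|.\tag{5.3}$$

Finally, let $u=0$, and let $(s,p)\in N(A,0)$ be a weak limit of Fréchet normals with norms at most $M$. The axis $\mathbb R\times\{0\}$ lies in $A$, so Fréchet normals at $0$ have first coordinate $0$. At the other base points, apply (5.3) with an arbitrary radius $r'$ and $x=(\pm r'/2,0)$. In the limit, $|s|\le20r'M$ for all $r'>0$, so $s=0$. For $x=(t',z')\in A\cap B(0,r)$ we then have
$$\langle p,z'\rangle\le\|p\|\,t'^2\le r\|p\|\,\|x\|.$$
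Thus (5.3) also holds at $u=0$. □

**COROLLARY 5.2.** *For an Asplund space $X$, the following statements are equivalent.*

(i) *$X$ is finite dimensional.*

(ii) *Every closed set that is Fréchet subsmooth at a point is limiting subsmooth there.*

(iii) *Every closed set that is Fréchet subsmooth at a point is a finite intersection of closed sets that are subsmooth there.*

(iv) *Whenever $A_1,A_2$ are subsmooth at $a$ and locally linearly regular at $a$, the inclusion (2.2) holds for some $\tau,\delta>0$.*

*Proof.* Assume (i). Weak\* convergence is then norm convergence, so $\omega^l_A=\omega^f_A$ and (ii) holds. Statement (iii) follows from Theorem 5.1(i) and the paragraph preceding it. Statement (iv) is a case of [16, Theorem 3.3], which says that local linear regularity of closed sets implies (2.2) in finite dimensions.

Now let $X$ be infinite dimensional. Theorem 5.3(i) disproves (ii) and (iii). For (iv), write $X=H\times\mathbb R$ up to isomorphism. Let $P\subset H$ be given by Theorem 5.3(i), and put $A:=P\times\{0\}$. The Fréchet and limiting normal cones of $A$ are the products of those of $P$ with $\mathbb R$. Hence $A$ is Fréchet subsmooth at $0$ but not limiting subsmooth there.

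By Corollary 3.1, $A$ is the intersection of a locally linearly regular pair of sets that are subsmooth at $0$. By Proposition 2.1, this pair does not satisfy (2.2) for any $\tau,\delta>0$. □

**Remark.** The last pair also violates (2.3), as does the pair obtained by applying Theorem 5.1(i) to $P_T\subset\mathbb R^2$ with $T=V=\mathbb R$. So the Clarke regularity hypothesis cannot be deleted from the subsmoothness assertion of [17, Proposition 4.2], from [17, Theorem 4.3], or from [17, Corollary 4.1]. Without it, Corollary 5.1 shows that in $\mathbb R^d$ one can conclude exactly that the intersection is Fréchet subsmooth.

**Remark.** Statement (ii) of Corollary 5.2 is asserted for all Asplund spaces in [17, Proposition 2.4]. The proof there treats the Fréchet normals approximating an element of $N(A,u)\cap B_{X^*}$ as if they also belonged to $B_{X^*}$. Weak\* convergence does not permit this: in Theorem 5.3(i), normals of norm at least one converge weak\* to a normal of norm $t_m$. Loss of norm in a weak limit also underlies Fitzpatrick's example of a nonclosed limiting normal cone [11, Example 1.7]. The results (Z1) and (Z2) used here do not depend on that proposition.
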